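# Ky Fan Points of Meir–Keeler Contractions: A Compactness Characterization in Uniformly Convex, Uniformly Smooth Spaces and Sharp Existence Thresholds in $\ell_p$ and $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinking projection algorithms with a Meir–Keeler contraction $f$ select a fixed point of $P_Cf$, that is, a best approximation point in the sense of Ky Fan. We study these points for bounded closed convex sets $C$ in Banach spaces. In an infinite-dimensional uniformly convex and uniformly smooth space, they always form a nonempty compact set if and only if weakly null sequences satisfy the parallelogram law in the limit and affect the norm only through their length. The same condition is necessary and sufficient for an implicit shrinking Tseng's algorithm with vanishing multi-step inertia to approach this set for all data. It holds in some spaces that are not isomorphic to a Hilbert space. For existence alone, we find the exact thresholds in the classical spaces with $1<p<\infty$. In $\ell_p$, all $k$-Lipschitz mappings have such a point exactly when $k\le 1/\Lambda_p$, where $\Lambda_p$ is Franchetti's constant, and no equivalent norm does better. In $L_p[0,1]$ with $p\ne2$, existence can fail for every $k>0$.

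**Keywords:** Meir–Keeler contractions; best approximation; metric projection; shrinking projection method; spreading models; variational inclusion problem

**MSC:** 47H09; 47H10; 41A65; 46B20

## 1. Introduction

### 1.1. Variational Inclusion Problem

Let $X$ be a real Banach space, let $F:X\to X^*$ be monotone and Lipschitz continuous, and let $G:X\to2^{X^*}$ be maximal monotone. The variational inclusion problem asks for a point $x$ with

$$0\in Fx+Gx. \tag{1}$$

In Hilbert spaces, Tseng's splitting method [1] converges weakly to a solution. Tan et al. [2] obtained strong convergence by combining it with inertia and the shrinking projection method of [3]. Meir–Keeler contractions were used as moving anchors in [4,5]. Wang, Yuan and Jiang [6] brought these ideas together in the following scheme.

> **Algorithm 1:** Multi-step inertial shrinking Tseng's algorithm [6].
>
> $w_n=x_n+\sum_{i=1}^{\min\{s,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i})$,
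>
> $y_n=(I+\gamma_nG)^{-1}(I-\gamma_nF)w_n,\qquad z_n=y_n-\gamma_n(Fy_n-Fw_n)$,
>
> $C_{n+1}=\{u\in C_n:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu^2\gamma_n^2/\gamma_{n+1}^2)\|y_n-w_n\|^2+\varepsilon_n\}$,
>
> $x_{n+1}=P_{C_{n+1}}f(x_n)$.

They proved strong convergence to the unique fixed point of $P_\Omega f$, where $\Omega$ is the solution set and $f$ is a Meir–Keeler contraction.

Cuts of this kind are also available in Banach spaces. The difficulty lies in the limit point. Its existence in [6] rests on the nonexpansiveness of metric projections, which characterizes inner product spaces in dimension at least three [7].

### 1.2. Best Approximation Problem

Given a closed convex set $C\subset X$ and a mapping $f:C\to X$, the fixed points of $P_Cf$ are the solutions of

$$x\in C,\qquad \|f(x)-x\|=d(f(x),C). \tag{2}$$

Fan [8] solved (2) for continuous $f$ and compact $C$, and Reich [9] relaxed the compactness of $C$ for compact mappings. Lin [10] treated condensing mappings in Hilbert spaces and on balls of Banach spaces. Singh and Watson [11] treated nonexpansive mappings in Hilbert spaces; see also [12].

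For nonexpansive self-mappings of bounded closed convex sets, uniform convexity suffices [13], and a recent preprint extends this to all reflexive spaces [14]. For non-self contractions on general bounded closed convex sets, we know of no comparable description of the suitable spaces.

We prove three results.

- Theorem 1 characterizes the uniformly convex and uniformly smooth spaces in which (2) has a nonempty compact solution set for every Meir–Keeler contraction on a bounded closed convex set. These are also the spaces in which an implicit form of Algorithm 1 always approaches that set.
- Theorem 2 shows that, in $\ell_p$ with $1<p<\infty$, the largest Lipschitz constant guaranteeing a solution on all such sets is $1/\Lambda_p$, where

$$\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q},\qquad \tfrac1p+\tfrac1q=1. \tag{3}$$

- Theorem 3 shows that no positive constant suffices in $L_p[0,1]$ when $1<p<\infty$ and $p\ne2$.

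Here $\Lambda_2=1$ and $\Lambda_p>1$ for $p\neq2$. For example, $1/\Lambda_4\approx0.825$.

## 2. Preliminaries

Unless stated otherwise, $X$ is infinite-dimensional, uniformly convex and uniformly smooth. A set is *admissible* if it is nonempty, bounded, closed and convex.

The duality mapping $J$ is the derivative of $\frac12\|\cdot\|^2$. It is uniformly continuous on bounded sets. The metric projection $P_C$ is continuous, and for $x\in C$,

$$x=P_Cy\iff\langle J(x-y),v-x\rangle\ge0\quad\forall v\in C. \tag{4}$$

**Definition 1** ([15]). *A mapping $g:C\to X$ is a Meir–Keeler contraction if for each $\epsilon>0$ there is $\delta>0$ such that $\|x-y\|<\epsilon+\delta$ implies $\|g(x)-g(y)\|<\epsilon$. It is a Banach contraction if it is $k$-Lipschitz for some $k<1$.*

**Lemma 1** (cf. [16]). *A Meir–Keeler contraction $g$ on a convex set is nonexpansive. For each $\epsilon>0$ there is $\delta>0$ such that $\|g(x)-g(y)\|\le\|x-y\|-\delta$ whenever $\|x-y\|\ge\epsilon$.*

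**Proof.** The first claim follows by taking $\epsilon=\|x-y\|$ in Definition 1. For the second, choose $0<\delta\le\epsilon/2$ such that $\|x-z\|\le\epsilon/2+\delta$ implies $\|g(x)-g(z)\|<\epsilon/2$. Apply the triangle inequality with the point $z\in[x,y]$ at distance $\epsilon/2+\delta$ from $x$. □

**Definition 2** ([17]). *Closed convex sets $C_n$ converge to $C$ in the sense of Mosco if each point of $C$ is a norm limit of points $v_n\in C_n$, and every weak cluster point of a sequence $x_n\in C_n$ belongs to $C$.*

A decreasing sequence converges to its intersection. An increasing sequence converges to the closure of its union.

**Definition 3.** *The space $X$ is Euclidean at infinity if the following hold for all $x\in X$ and all weakly null sequences $\{u_n\}$, $\{v_n\}$:*

(P) $\ \|u_n+v_n\|^2+\|u_n-v_n\|^2-2\|u_n\|^2-2\|v_n\|^2\to0$;

(L) *if $\|u_n\|-\|v_n\|\to0$, then $\|x+u_n\|-\|x+v_n\|\to0$.*

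Condition (L) appears in Kalton's work on types [18].

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and write $[u_n]$ for the class of a bounded sequence in the ultrapower of $X$. The ultrapower contains $X$, is uniformly convex and uniformly smooth, and satisfies $\langle J[u_n],[v_n]\rangle=\lim_{\mathcal U}\langle Ju_n,v_n\rangle$. Put

$$X_w=\{[u_n]:u_n\rightharpoonup0\}.$$

This subspace is infinite-dimensional, since $X$ contains a normalized weakly null basic sequence. By passing to subsequences, one sees that (P) holds exactly when $X_w$ is an inner product space. Likewise, (L) holds exactly when $\|x+u\|$ depends only on $x\in X$ and $\|u\|$, for $u\in X_w$.

**Lemma 2** ([19]). *A smooth normed space of dimension at least three is an inner product space if $\langle Ja,u\rangle=0$ always implies $\langle Ju,a\rangle=0$.*

Lemmas 3–6 hold in arbitrary real Banach spaces. We call a weakly null sequence $\{e_n\}$ *good* if

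$$\|y\|_e=\lim_{n_1<\dots<n_m,\ n_1\to\infty}\Big\|\sum_{i=1}^my_ie_{n_i}\Big\|$$

exists for all $m$ and all $y\in\mathbb R^m$. The convergence is then uniform on bounded subsets of $\mathbb R^m$.

**Lemma 3** ([20]; see also [21]). *Every weakly null sequence has a good subsequence. For a good sequence, $\|y\|_e$ is unchanged when zeros are inserted into $y$, and it does not increase when entries are deleted. It is a norm if $\lim\|e_n\|>0$.*

The next lemma is a variant of Schreier unconditionality [22]. We prove it because we need the constant $1+\epsilon$.

**Lemma 4.** *Let $e_n\rightharpoonup0$, $m\in\mathbb N$ and $\epsilon>0$.*

*(i) Let $\varphi$ be a bounded mapping from the $m$-element subsets of $\mathbb N$ into $X^*$. There is an infinite set $M$ such that $\sum_{j\in M\setminus S}|\langle\varphi(S),e_j\rangle|\le\epsilon$ for all $S\subset M$ with $|S|=m$.*

*(ii) If $\inf\|e_n\|>0$, then some basic subsequence satisfies*

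$$\Big\|\sum_{n\in S}c_ne_n\Big\|\le(1+\epsilon)\Big\|\sum_nc_ne_n\Big\|\qquad(c\in\ell_1,\ |S|\le m).$$

**Proof.** (i) For $|S|<m$, define $\varphi(S)$ by downward induction as the weak* limit of $\varphi(S\cup\{n\})$ along $\mathcal U$. Choose $n_1<n_2<\cdots$ so that, for all $S\subset\{n_1,\dots,n_{l-1}\}$ and $j<l$,

$$|\langle\varphi(S),e_{n_l}\rangle|\le2^{-l-1}\epsilon\quad(|S|\le m),$$

$$|\langle\varphi(S\cup\{n_l\})-\varphi(S),e_{n_j}\rangle|\le2^{-l-1}\epsilon\quad(|S|<m).$$

Let $M=\{n_1,n_2,\dots\}$, let $S\subset M$ have $m$ elements, and let $n_j\notin S$. Start from $S\cap\{n_1,\dots,n_{j-1}\}$ and add the other elements of $S$ in increasing order. This gives $|\langle\varphi(S),e_{n_j}\rangle|\le2^{-j}\epsilon$. Now sum over $j$.

(ii) By the Bessaga–Pełczyński selection principle, we may assume that the sequence is basic. Choose $K$ such that $\|e_n\|\le K$ and $|c_n|\le K\|\sum_jc_je_j\|$.

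Fix $\delta>0$. For each $l\le m$, take a finite $\delta/K$-net of $[-K,K]^l$ in the $\ell_1$-norm. For each net point $c'$ in turn, apply (i) with tolerance $\delta$ to norming functionals of the vectors $\sum_ic'_ie_{n_i}$.

On the resulting subsequence, let $x=\sum_nc_ne_n$ and suppose $\|\sum_{n\in S}c_ne_n\|=1$. Evaluating at $x$ the functional of a net point close to $(c_n)_{n\in S}$ gives $\|x\|\ge1-2\delta-\delta K\|x\|$. It remains to take $\delta$ small. □

**Lemma 5** ([23,24]). *Suppose that $X$ contains an isomorphic copy of $\ell_p$, $1<p<\infty$. For each $m$ and $\epsilon>0$, there is a weakly null sequence $\{e_n\}$ such that*

$$(1+\epsilon)^{-1}\|c\|_p\le\Big\|\sum_nc_ne_n\Big\|\le(1+\epsilon)\|c\|_p$$

*whenever $c$ has at most $m$ nonzero entries.*

**Proof.** We use Krivine's theorem in the following form (see [21,24]). Let a norm on the finitely supported sequences be invariant under sign changes and insertion of zeros. Then there is $r\in[1,\infty]$ such that, for all $m$ and $\epsilon>0$, some finite vector $x$ makes $\|(c_1x,\dots,c_mx)\|$ agree with $\|c\|_r$ up to the factor $1+\epsilon$. If the norm is equivalent to $\|\cdot\|_p$, then necessarily $r=p$.

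Take a good sequence equivalent to the basis of $\ell_p$, and pass to its successive blocks with coefficients $(1,-1,\dots,1,-1)\in\mathbb R^{2N}$. Up to insertion of zeros, changing the sign of a block alters only two entries. So the new limit norm is within a factor $1+O(N^{-1/p})$ of its maximum over all sign changes. For large $N$, apply Krivine's theorem to this maximum, and take a tail of the successive blocks with coefficients $x$. □

**Lemma 6** ([25]). *If a convex subset $K$ of a normed space is not totally bounded, then there is a Lipschitz mapping $V:K\to K$ with $\inf_{x\in K}\|Vx-x\|>0$.*

**Lemma 7** ([26,27]). *Let $1<p<\infty$. On every probability space, $\|Z-\mathbb EZ\|_p\le\Lambda_p\|Z\|_p$. Equality holds for some $Z\ne0$ on a two-point probability space.*

Our constructions use the set and the mappings

$$\Delta=\Big\{t\in\ell_1:t_n\ge0,\ \sum_nt_n\le1\Big\},\qquad\sigma_\eta t=\big((t_n-\eta)_+\big)_n\quad(0<\eta<1).$$

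For $t\in\Delta$, the vector $\sigma_\eta t$ has at most $1/\eta$ nonzero entries. Each entry of $\sigma_\eta t-\sigma_\eta t'$ is the corresponding entry of $t-t'$ multiplied by a number in $[0,1]$. Therefore

$$\sigma_\eta t-\sigma_\eta t'\in\operatorname{co}\{(t-t')\mathbf 1_S:|S|\le2/\eta\}\qquad(t,t'\in\Delta). \tag{5}$$

Given weakly null sequences $\{a_n\}$ and $\{b_n\}$, we write $At=\sum_nt_na_n$ and $Bt=\sum_nt_nb_n$ for $t\in\ell_1$. Since $A$ is weak*-to-weak continuous, $A(\Delta)$ is convex and weakly compact.

## 3. Algorithm

We work under the following conditions.

(A1) $F:X\to X^*$ is monotone and $L$-Lipschitz continuous, with $L>0$.

(A2) $G:X\to2^{X^*}$ is maximal monotone.

(A3) $D$ is admissible and $f:D\to X$ is a Meir–Keeler contraction.

(A4) $\Omega=D\cap(F+G)^{-1}(0)\ne\emptyset$.

> **Algorithm 2:** Implicit multi-step inertial shrinking Tseng's algorithm.
>
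> **Initialization:** Take $x_0\in D$, $\gamma\in(0,1/L)$ and $s\in\mathbb N$. Take real null sequences $\{\alpha_{i,n}\}_n$ for $1\le i\le s$, and a nonnegative null sequence $\{\varepsilon_n\}$. Put $C_1=D$.
>
> **Iterative step:** For $n\ge1$, choose $x_n\in\operatorname{Fix}(P_{C_n}f)$ and define $w_n,y_n,\xi_n,C_{n+1}$ by
>
> $w_n=x_n+\sum_{i=1}^{\min\{s,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i})$,
>
> $J(w_n-y_n)-\gamma Fw_n\in\gamma Gy_n$,
>
> $\xi_n=J(w_n-y_n)+\gamma(Fy_n-Fw_n)$,
>
> $C_{n+1}=\{u\in C_n:\langle\xi_n,u-y_n\rangle\le\varepsilon_n\}$.

By [28], the point $y_n$ exists and is unique, and $F+G$ is maximal monotone. In particular, $\Omega$ is admissible. The existence of $x_n$ is part of what we must prove. The arguments of this section follow Browder's Galerkin method for operators of class $(S_+)$ [29].

**Definition 4.** *A number $\Lambda\ge1$ is a projection bound for $X$ if*

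$$a,b\in X_w,\quad\langle J(a-b),a\rangle=0\quad\Longrightarrow\quad\|a\|\le\Lambda\|b\|. \tag{6}$$

*A bounded continuous mapping $f$ on an admissible set is $\Lambda$-reducing if*

$$\Lambda\|[f(x_n)-y]\|<\|[x_n-x]\|$$

*whenever $x_n\rightharpoonup x$, $f(x_n)\rightharpoonup y$ and $[x_n-x]\ne0$.*

Under (P), the number $1$ is a projection bound. **In Lemmas 8–11, $X$ satisfies (L) and $\Lambda$ is a projection bound.**

**Lemma 8.** *Let $r\in X$ and $u,a\in X_w$.*

*(i) If $r\ne0$, then $\|u\|<\|r+u\|$.*

*(ii) $\langle J(r+u),a\rangle=c\langle Ju,a\rangle$ for some $c>0$.*

*(iii) If $\Lambda f$ is a Meir–Keeler contraction on an admissible set, then $f$ is $\Lambda$-reducing.*

**Proof.** By (L), $\|u+r\|=\|u-r\|$, so strict convexity gives (i).

In (ii), both sides vanish if $u=0$. Otherwise put $h(t)=\frac12\big\|r+tu/\|u\|\big\|^2$. This function is even, strictly convex and differentiable, so $h'(t)>0$ for $t>0$. By (L),

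$$\tfrac12\|r+u+\lambda a\|^2=h(\|u+\lambda a\|).$$

Differentiating at $\lambda=0$ gives (ii) with $c=h'(\|u\|)/\|u\|$.

For (iii), take a sequence as in Definition 4. By (i) and Lemma 1,

$$\Lambda\|[f(x_n)-y]\|\le\Lambda\|[f(x_n)-f(x)]\|<\|[x_n-x]\|.\qquad□$$

**Lemma 9.** *Let $D$ be admissible and $f:D\to X$. Let admissible sets $C_n\subset D$ converge to $C$ in the sense of Mosco, and let $x_n\in\operatorname{Fix}(P_{C_n}f)$.*

*(i) If $f$ is $\Lambda$-reducing, then a subsequence of $\{x_n\}$ converges in norm to a point of $\operatorname{Fix}(P_Cf)$.*

*(ii) If $\Lambda f$ is nonexpansive, then there are $x\in C$ and $u\in X_w$ such that*

$$\|x-f(x)+u\|\le\|v-f(x)+u\|\qquad\forall v\in C. \tag{7}$$

*If, in addition, (P) holds and $\Lambda=1$, then one can take $u=0$.*

**Proof.** Pass to a subsequence with $x_n\rightharpoonup x\in C$ and $f(x_n)\rightharpoonup y$. Put $a=[x_n-x]$, $b=[f(x_n)-y]$ and $u=a-b$. By (4) and Mosco convergence,

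$$\langle J(x-y+u),v-x-a\rangle\ge0\qquad\forall v\in C. \tag{8}$$

Taking $v=x$ and using Lemma 8(ii), we get $\langle J(a-b),a\rangle\le0$. Hence the convex function $\lambda\mapsto\|\lambda a-b\|^2$ has a minimizer $\lambda\ge1$, and (6) gives $\lambda\|a\|\le\Lambda\|b\|$. Thus

$$\|a\|\le\Lambda\|b\|,\quad\text{and equality implies }\langle Ju,a\rangle=0. \tag{9}$$

In case (i), this forces $a=0$. Then a subsequence converges to $x$ in norm, and continuity gives $y=f(x)$ and $b=0$. Now (8) says that $x=P_Cf(x)$.

In case (ii), we have

$$\|a\|\le\Lambda\|b\|\le\Lambda\|y-f(x)+b\|\le\|a\|.$$

So $y=f(x)$ by Lemma 8(i), and $\langle Ju,a\rangle=0$ by (9). By Lemma 8(ii), inequality (8) becomes $\langle J(x-f(x)+u),v-x\rangle\ge0$, which implies (7). Under (P) with $\Lambda=1$, we also have $\|u\|^2=\|b\|^2-\|a\|^2=0$. □

**Lemma 10.** *Let $C$ be admissible and $f:C\to X$.*

*(i) If $f$ is $\Lambda$-reducing, then $\operatorname{Fix}(P_Cf)$ is nonempty and compact.*

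*(ii) Suppose that $X=\ell_p$, or that (P) holds and $\Lambda=1$. If $\Lambda f$ is nonexpansive, then $\operatorname{Fix}(P_Cf)\ne\emptyset$.*

**Proof.** Let $K_1\subset C$ be a singleton and put $K_{n+1}=\overline{\operatorname{co}}(K_n\cup P_Cf(K_n))$. These sets are compact and convex, so Schauder's theorem gives $x_n\in\operatorname{Fix}(P_{K_n}f)$. Their Mosco limit $K=\overline{\bigcup_nK_n}$ is invariant under $P_Cf$. Hence $P_Kf=P_Cf$ on $K$.

Lemma 9 now gives existence in both cases. In $\ell_p$, the vector $u$ can be removed from (7), because $\|r+u\|^p=\|r\|^p+\|u\|^p$ for $r\in\ell_p$ and $u\in X_w$. Compactness in (i) follows from Lemma 9(i) with $C_n=C$. □

**Lemma 11.** *Assume (A1)–(A4), and let $f$ be $\Lambda$-reducing. Then Algorithm 2 is well defined, and every sequence it generates satisfies $d(x_n,\operatorname{Fix}(P_\Omega f))\to0$.*

**Proof.** Since $\xi_n\in\gamma(F+G)y_n$, monotonicity gives $\Omega\subset C_n$ for all $n$. Each $x_n$ exists by Lemma 10.

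Let $C=\bigcap_nC_n$. By Lemma 9, every subsequence of $\{x_n\}$ has a further subsequence converging to some $z\in\operatorname{Fix}(P_Cf)$. Along it, $w_n\to z$, because $D$ is bounded and $\alpha_{i,n}\to0$. Since $z\in C_{n+1}$,

$$(1-\gamma L)\|w_n-y_n\|^2\le\langle\xi_n,w_n-y_n\rangle\le\varepsilon_n+(1+\gamma L)\|w_n-y_n\|\,\|w_n-z\|.$$

Thus $y_n\to z$ and $\xi_n\to0$ along this subsequence. The graph of $F+G$ is closed, so $z\in\Omega$. As $\Omega\subset C$, we conclude that $z=P_\Omega f(z)$. □

## 4. Main Results

**Theorem 1.** *Let $X$ be an infinite-dimensional uniformly convex and uniformly smooth real Banach space. The following are equivalent.*

*(i) $X$ is Euclidean at infinity.*

*(ii) $\operatorname{Fix}(P_Cf)$ is nonempty and compact for every admissible $C$ and every Meir–Keeler contraction $f:C\to X$.*

*(iii) $\operatorname{Fix}(P_Cf)$ is compact, possibly empty, for every admissible $C$ and every Banach contraction $f:C\to X$.*

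*(iv) For all data satisfying (A1)–(A4), Algorithm 2 is well defined and every sequence it generates satisfies $d(x_n,\operatorname{Fix}(P_\Omega f))\to0$.*

*When these conditions hold, $\operatorname{Fix}(P_Cf)\ne\emptyset$ also for every nonexpansive mapping $f$ on an admissible set $C$.*

**Proof.** Lemmas 8, 10 and 11 with $\Lambda=1$ show that (i) implies (ii), (iv) and the last assertion. Clearly (ii) implies (iii).

For the converses, call $(r,\{a_n\},\{b_n\})$ an *obstruction* if $r\in X$, both sequences are weakly null and good, and

$$\|t\|_b\le\|t\|_a\ \text{ for all finite }t,\qquad\liminf_n\,\langle J(r+a_n-b_n),a_n\rangle<0.$$

Steps 1 and 2 show that an obstruction contradicts both (iii) and (iv). Steps 3–6 show that a space without obstructions satisfies (i).

*Step 1. An obstruction contradicts (iii).*

By the uniform continuity of $J$, we may pass to a subsequence and choose $\kappa\in(0,1)$ and $\delta>0$ such that

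$$\varphi_n=J(r+a_n-\kappa b_n)\quad\text{satisfies}\quad\langle\varphi_n,a_n\rangle\le-\delta\quad\forall n.$$

In particular, $\inf\|a_n\|>0$. Choose $\eta>0$ with $\kappa(1+\eta)^2<1-\eta$. By Lemmas 3 and 4, we may pass to a further subsequence so that $\{a_n\}$ is basic, $|\langle\varphi_n,a_j\rangle|\le\delta$ for $j\ne n$, and

$$\|B(c\mathbf 1_S)\|\le(1+\eta)\|A(c\mathbf 1_S)\|\le(1+\eta)^2\|Ac\|\qquad(c\in\ell_1,\ |S|\le2/\eta).$$

On $D=A(\Delta)$, define

$$f(At)=\frac{\kappa}{1-\eta}B\sigma_\eta t-r.$$

By (5), $f$ is Lipschitz with constant $\kappa(1+\eta)^2/(1-\eta)<1$.

We have $f(a_n)=\kappa b_n-r$, so $J(a_n-f(a_n))=\varphi_n$. The functional $\varphi_n$ attains its minimum over $D$ at $a_n$. By (4), every $a_n$ belongs to $\operatorname{Fix}(P_Df)$. This set is therefore not compact.

*Step 2. An obstruction contradicts (iv).*

Keep $D$ and $f$ from Step 1. Let $a_j^*\in X^*$ be biorthogonal to $\{a_n\}$, with $\|a_j^*\|\le K$. Take $G=0$, $\gamma=1$, $\alpha_{i,n}=0$ and

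$$Fx=\sum_{j=1}^\infty2^{-j-1}K^{-2}\big(\langle a_j^*,x\rangle-\tfrac12\big)_+\,a_j^*.$$

Then $F$ is monotone and $\frac12$-Lipschitz, and $\Omega=\{At:t\in\Delta,\ \|t\|_\infty\le\frac12\}$. Hence $d(a_n,\Omega)\ge1/(2K)$.

Suppose $x_n=a_n$. Then $\|y_n-a_n\|=\|Fa_n\|\le1/(8K)$. So $\xi_n=Fy_n$ is a positive multiple of $a_n^*$, and $\langle\xi_n,a_m-y_n\rangle<0$ for $m>n$. By induction, $C_{n+1}$ contains every $a_m$ with $m>n$.

Since $a_{n+1}=P_Df(a_{n+1})\in C_{n+1}\subset D$, the choice $x_{n+1}=a_{n+1}$ is allowed. Thus Algorithm 2 can generate $\{a_n\}$, which stays away from $\Omega$.

From now on, assume that there is no obstruction. In Steps 3–5, fix a good weakly null sequence $\{e_n\}$ with $\lim\|e_n\|>0$.

The norm $\|\cdot\|_e$ is finitely representable in $X$, so it is uniformly convex and uniformly smooth. Let $y^*$ denote the gradient of $\frac12\|\cdot\|_e^2$ at $y$. The mapping $y\mapsto y^*$ is uniformly continuous on bounded sets, independently of the length of $y$. By Lemma 3, inserting zeros into $y$ inserts zeros at the same places in $y^*$.

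*Step 3. Two inequalities for partial sums.*

Let $x,x'\in\mathbb R^l$, where $x'$ is obtained from $x$ by deleting entries and inserting zeros. We claim that

$$\langle(x-x')^*,x\rangle\ge0. \tag{10}$$

The sequences $a_n=\sum_ix_ie_{nl+i}$ and $b_n=\sum_ix'_ie_{nl+i}$ are good, and Lemma 3 gives

$$\|t\|_b=\|(t_1x',t_2x',\dots)\|_e\le\|(t_1x,t_2x,\dots)\|_e=\|t\|_a.$$

The convex functions $\lambda\mapsto\frac12\|a_n-b_n+\lambda a_n\|^2$ converge pointwise to the differentiable function $\lambda\mapsto\frac12\|x-x'+\lambda x\|_e^2$. So their derivatives at $0$ converge to the left side of (10). Since $(0,\{a_n\},\{b_n\})$ is not an obstruction, (10) follows.

For $y\in\mathbb R^m$ and $S\subset\{1,\dots,m\}$, put

$$Q(S)=\sum_{i,j\in S,\ j<i}y_i^*y_j,\qquad Q'(S)=\sum_{i,j\in S,\ j>i}y_i^*y_j.$$

Let $s_i=\sum_{j\in S,\,j\le i}y_j$, with $s_0=0$. Form $x,x'\in\mathbb R^{2m}$ from $m$ consecutive pairs. The $i$th pair of $x$ is $(y_i\mathbf 1_{i\notin S},\,s_i)$, and the $i$th pair of $x'$ is $(0,\,s_{i-1})$.

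Then (10) applies, and $x-x'$ is $y$ with zeros inserted. The left side of (10) equals

$$\sum_{i\notin S}y_i^*y_i+\sum_{i\in S}y_i^*s_i=\|y\|_e^2+Q(S).$$

The same construction with sums over $j\ge i$, and with $s_{i+1}$ in place of $s_{i-1}$, treats $Q'$. Hence

$$Q(S)\ge-\|y\|_e^2,\qquad Q'(S)\ge-\|y\|_e^2.$$

If $\sum_{i\in S}y_i=0$, then $Q(S)+Q'(S)=-\langle y^*,y\mathbf 1_S\rangle\le\|y\|_e^2$. Therefore

$$\sum_{i\in S}y_i=0\quad\Longrightarrow\quad|Q(S)|\le2\|y\|_e^2. \tag{11}$$

*Step 4. For every finite vector $z$ and every index set $S$,*

$$\sum_{i\in S}z_i=0\quad\Longrightarrow\quad\sum_{i\in S}z_i^*=0. \tag{12}$$

Let $\mathbf 1_N$ be the vector of $N$ ones, where $N$ runs through the powers of two. The vectors $(\mathbf 1_N,0)$ and $(0,\mathbf 1_N)$ in $\mathbb R^{2N}$ have equal norms, and their distance is at least that norm. Uniform convexity gives $\|\mathbf 1_{2N}\|_e\le2\theta\|\mathbf 1_N\|_e$ with a fixed $\theta<1$. Thus $\|\mathbf 1_N\|_e/N\to0$.

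For $K>0$, consider

$$y=\Big(\tfrac KN\mathbf 1_N,\ z,\ -\tfrac KN\mathbf 1_N\Big). \tag{13}$$

As $N\to\infty$, the two outer blocks tend to zero in norm. So $\|y\|_e\to\|z\|_e$, and the middle block of $y^*$ tends to $z^*$.

Let $R$ be the index set of the two outer blocks, and regard $S$ as a subset of the middle block. The entries of $y$ sum to zero on each of $R$, $S$ and $R\cup S$, and

$$Q(R\cup S)=Q(R)+Q(S)+K\sum_{i\in S}y_i^*.$$

By (11), $K\big|\sum_{i\in S}y_i^*\big|\le6\|y\|_e^2$. Letting first $N\to\infty$ and then $K\to\infty$ proves (12).

*Step 5. The norm $\|\cdot\|_e$ is Euclidean.*

Let $z\in\mathbb R^m$ have dyadic rational entries, and let $K\ge\|z\|_\infty$ be a power of two. For large $N$, every $z_i$ is an integer multiple of $\delta=K/N$. We apply (12) to the vector $y$ in (13).

Pairing any entry $\delta$ of the first block with any entry $-\delta$ of the last block shows that $y^*$ equals $c\delta$ on the first block and $-c\delta$ on the last, for a single number $c$. Grouping $z_i$ with $|z_i|/\delta$ outer entries of the opposite sign then shows that $y^*=cy$.

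Letting $N\to\infty$, we obtain $z^*\in\mathbb Rz$. By continuity, this holds for all $z\in\mathbb R^m$. So $\|\cdot\|_e$ is constant on Euclidean spheres, and

$$\|z\|_e=\|z\|_2\lim_n\|e_n\|. \tag{14}$$

This formula is trivially true also when $\lim\|e_n\|=0$.

*Step 6. Conditions (P) and (L) hold.*

We first show that

$$r\in X,\quad a,b\in X_w,\quad\|b\|\le\|a\|\quad\Longrightarrow\quad\langle J(r+a-b),a\rangle\ge0. \tag{15}$$

Take weakly null representatives of $a$ and $b$. Pass to a subsequence along which both are good and the three ultralimits in (15) are ordinary limits. By (14), $\|t\|_b\le\|t\|_a$ for all $t$. So a failure of (15) would give an obstruction.

Let $a,u\in X_w$ with $\langle Ja,u\rangle>0$. Then $\|\lambda a-u\|\le\|\lambda a\|$ for large $\lambda$, and (15) gives $\langle J(r+u),a\rangle\ge0$. If instead $a\ne0$ and $\langle Ja,u\rangle=0$, apply this to the pairs $(\pm a,\,u\pm\epsilon a)$ and let $\epsilon\downarrow0$. We obtain

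$$\langle Ja,u\rangle=0\quad\Longrightarrow\quad\langle J(r+u),a\rangle=0\qquad(r\in X,\ a,u\in X_w). \tag{16}$$

With $r=0$, Lemma 2 shows that $X_w$ is an inner product space. This is (P).

For general $r$, (16) now says that $u\mapsto\|r+u\|^2$ has zero derivative along every circle in $X_w$ centered at the origin. Any two nonzero vectors of equal norm lie on such a circle, so (L) holds. □

**Remark 1.** Uniqueness, the explicit step of Algorithm 1, and unbounded sets must all be given up outside Hilbert spaces. Indeed, if $X$ is not a Hilbert space, Lemma 2 gives $u,a$ with $\langle Ju,a\rangle=0\ne\langle Ja,u\rangle$. For a suitable small $\lambda$, the vector $b=a+\lambda u$ satisfies $\|b\|<\|a\|$ and $P_{\mathbb Ra}b=a$. On $C=[-a,a]$, the Banach contractions $f(ta)=\pm tb$ give $P_Cf=\pm I$. On $C=\mathbb Ra$, the contraction $f(ta)=(t+1)b$ makes $P_Cf$ a translation.

We next turn to existence alone.

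**Theorem 2.** *Let $1<p<\infty$.*

*(i) If $C\subset\ell_p$ is admissible and $f:C\to\ell_p$ is $(1/\Lambda_p)$-Lipschitz, then $\operatorname{Fix}(P_Cf)\ne\emptyset$. This set is compact if $\Lambda_pf$ is a Meir–Keeler contraction.*

*(ii) Let $X$ be any real Banach space containing an isomorphic copy of $\ell_p$, and let $k>1/\Lambda_p$. Then there are a nonempty weakly compact convex set $C\subset X$ and a $k$-Lipschitz mapping $f:C\to X$ with*

$$\inf_{x\in C}\big(\|f(x)-x\|-d(f(x),C)\big)>0.$$

**Proof.** We proceed in three steps.

*Step 1. Proof of (i).*

The space $\ell_p$ satisfies (L). By Lemmas 8 and 10, it suffices to show that $\Lambda_p$ is a projection bound.

Let $u,b\in\ell_p$ with $\|u\|=1$. On the support of $u$, use the probability weights $|u_i|^p$ and put $Z_i=b_i/u_i$. Then $\langle Ju,b\rangle=\mathbb EZ$, and Lemma 7 gives

$$\|b-\langle Ju,b\rangle u\|^p=\|Z-\mathbb EZ\|_p^p+\sum_{u_i=0}|b_i|^p\le\Lambda_p^p\|b\|^p.$$

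This bound passes to the ultrapower. If $a\ne b$ satisfy the hypothesis of (6), take $u=(b-a)/\|b-a\|$. Then $b-\langle Ju,b\rangle u=a$, so $\|a\|\le\Lambda_p\|b\|$. The case $a=b$ is trivial.

*Step 2. A model mapping on $\Delta$.*

Write $|\cdot|$ for the norm of $\ell_p^2$. The extremal pair $Z-\mathbb EZ$, $Z$ in Lemma 7 gives $a,b\in\ell_p^2$ such that $|a|=1$, $|b|=1/\Lambda_p$, and $a$ is the point of $\mathbb Ra$ nearest to $b$.

Apply Lemma 6 to $\Delta$ with the supremum norm. We get a Lipschitz mapping $V:\Delta\to\Delta$ and $c>0$ with $\|Vt-t\|_\infty\ge2c$. Put $W=\sigma_cV$. Then $Wt$ has at most $1/c$ nonzero entries, and for some $M>0$,

$$\|Wt-t\|_\infty\ge c,\qquad\|Wt-Wt'\|_p\le M\|t-t'\|_\infty.$$

Choose $\theta\in(0,1)$ with $(1+\theta M)/\Lambda_p<k$. Adapting the usual averaging with the identity [30], set

$$\eta=\theta c/2,\qquad\Phi=(1-\theta)\sigma_\eta+\theta W:\Delta\to\Delta.$$

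Each $\Phi t$ has at most $2/\eta$ nonzero entries, and $\|\Phi t-t\|_\infty\ge\theta c-\eta=\eta$. Fix an integer $N\ge4/\eta$. By (5),

$$\|\Phi t-\Phi t'\|_p\le(1+\theta M)\sup_{|S|\le N}\|(t-t')\mathbf 1_S\|_p. \tag{17}$$

For $s,t\in[0,1]$, we have $|sb-ta|\ge s|b-a|$, with equality only if $s=t$. By compactness, there is $\beta>0$ such that

$$|sb-ta|^p\ge s^p|b-a|^p+\beta\qquad(s,t\in[0,1],\ |s-t|\ge\eta). \tag{18}$$

*Step 3. Transfer to $X$.*

All the constants above are now fixed. Given $\epsilon>0$, choose $\{e_n\}$ by Lemma 5 and then Lemma 4(ii), both with $m=2N$. Let $a_n$ and $b_n$ be the copies of $a$ and $b$ on the pair $e_{2n-1},e_{2n}$. For $s,t\in\ell_1$ and $|S|\le N$,

$$\Big(\sum_{n\in S}|s_nb-t_na|^p\Big)^{1/p}\le(1+\epsilon)^2\|Bs-At\|. \tag{19}$$

If both $s$ and $t$ are supported in $S$, then also

$$\|Bs-At\|\le(1+\epsilon)\Big(\sum_{n\in S}|s_nb-t_na|^p\Big)^{1/p}. \tag{20}$$

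By (19), $A$ is injective. Put $C=A(\Delta)$ and $f(At)=B\Phi t$. By (17), (19) and (20), $f$ is Lipschitz with constant $(1+\epsilon)^3(1+\theta M)/\Lambda_p$. This is at most $k$ for small $\epsilon$.

Let $x=At\in C$, $s=\Phi t$ and $\rho=\|s\|_p|b-a|\in[0,2]$. Since $As\in C$, (20) gives

$$d(f(x),C)\le\|Bs-As\|\le(1+\epsilon)\rho.$$

Choose $j$ with $|s_j-t_j|\ge\eta$. Using (18) and (19) with $S=\operatorname{supp}s\cup\{j\}$, we obtain

$$\|f(x)-x\|\ge(1+\epsilon)^{-2}(\rho^p+\beta)^{1/p}.$$

For small $\epsilon$, the second bound exceeds the first by a positive amount, uniformly in $\rho\in[0,2]$. □

**Theorem 3.** *Let $X=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$. For every $k>0$, there are an admissible set $C$ and a $k$-Lipschitz mapping $f:X\to X$ with $\inf_{x\in C}\|P_Cf(x)-x\|>0$.*

**Proof.** Let $K=\{g\in L_p[0,1]:0\le g\le1\}$. By Lemma 6, there is an $M$-Lipschitz mapping $V:K\to K$ with $\inf_{g\in K}\|Vg-g\|>0$. We make $P_Cf$ a scaled copy of $V$.

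*Step 1. A short curve in $\ell_p^3$ with a long projection.*

Write $|\cdot|$ for the norm of $\ell_p^3$. For $0<\epsilon<1$, put

$$r=(1,-1,\epsilon),\qquad a=(1,\ 1+\epsilon^{p/2},\ \epsilon^{1-p/2}),\qquad w_i=|r_i|^{p-2}.$$

The vectors whose nearest point in $\mathbb Ra$ is $0$ form the set

$$\Sigma=\Big\{z:\sum_i|z_i|^{p-1}\operatorname{sgn}(z_i)\,a_i=0\Big\}.$$

This set contains $r$. Near $r$ it is a $C^1$ surface, and its normal at $r$ is $(w_ia_i)_i$.

Let $m=\sum_iw_ia_i^2$, so that $m\le6$. Put $v=(m,0,0)$ if $p>2$, and $v=(0,0,m\epsilon^{1-p/2})$ if $p<2$. In both cases,

$$\sum_iw_ia_i(v_i-a_i)=0,\qquad|v|/|a|\le6\epsilon^{|1-p/2|}.$$

Hence $\Sigma$ contains a $C^1$ curve $z(t)$ with $z(0)=r$ and $z'(0)=v-a$. Put $\psi(t)=z(t)+ta$. Then $P_{\mathbb Ra}\psi(t)=ta$. Since $\psi'(0)=v$, the curve $\psi$ is $2|v|$-Lipschitz on some interval $[0,\tau]$ with $\tau>0$.

*Step 2. Construction of $C$ and $f$.*

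Identify $X$ isometrically with $L_p([0,1];\ell_p^3)$, and put $C=\{\tau g\,a:g\in K\}$. Choose a functional $a^*$ on $\ell_p^3$ of norm $1/|a|$ with $\langle a^*,a\rangle=1$. For $x\in X$ and $\omega\in[0,1]$, define

$$(Rx)(\omega)=\min\big\{1,\ \langle a^*,x(\omega)\rangle_+/\tau\big\},\qquad f(x)(\omega)=\psi\big(\tau\,(VRx)(\omega)\big).$$

The mapping $R:X\to K$ is Lipschitz with constant $1/(\tau|a|)$. So $f$ is Lipschitz with constant

$$2M|v|/|a|\le12M\epsilon^{|1-p/2|}.$$

Since $M$ was fixed before $\epsilon$, this is at most $k$ for small $\epsilon$. Pointwise minimization gives $P_Cf(\tau g\,a)=\tau(Vg)\,a$ for every $g\in K$, and the claim follows. □

## 5. Applications

We first consider the composite problem

$$\min_{x\in X}\ \big(g(x)+h(x)\big), \tag{21}$$

where $g$ is convex with an $L$-Lipschitz derivative, and $h$ is proper, convex and lower semicontinuous. Let $D$ be admissible, and suppose that the set $\Psi$ of solutions of (21) lying in $D$ is nonempty. With $F=\nabla g$ and $G=\partial h$, the point $y_n$ in Algorithm 2 is

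$$y_n=\arg\min_y\Big\{h(y)+\langle\nabla g(w_n),y\rangle+\frac1{2\gamma}\|y-w_n\|^2\Big\}.$$

**Theorem 4.** *In this setting, let $f:D\to X$ and assume one of the following:*

*(a) $X$ is uniformly convex, uniformly smooth and Euclidean at infinity, and $f$ is a Meir–Keeler contraction;*

*(b) $X=\ell_p$ with $1<p<\infty$, and $\Lambda_pf$ is a Meir–Keeler contraction.*

*Then Algorithm 2 is well defined and $d(x_n,\operatorname{Fix}(P_\Psi f))\to0$.*

**Proof.** The minimizers of $g+h$ are the zeros of $\nabla g+\partial h$. Apply Lemmas 8 and 11 with $\Lambda=1$ or $\Lambda=\Lambda_p$, respectively. □

The next example shows that Theorem 1 reaches beyond renormings of Hilbert spaces.

**Example 1.** Let $X$ be the $\ell_2$-sum of the spaces $\ell_{p_n}^{d_n}$, where $p_n=2+1/n$ and $d_n=2^{n^2}$. The summands and their duals have a common modulus of convexity, so $X$ is uniformly convex and uniformly smooth [31].

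For $x\in X$ and $u\in X_w$, we have $\|x+u\|^2=\|x\|^2+\|u\|^2$, which gives (L). In $\ell_{p_n}$, the two sides of the parallelogram law agree up to the factor $2^{1-2/p_n}$ [32]. The same bound holds in the $\ell_2$-sum of all summands from the $n$th on, which gives (P).

Thus (2) is solvable for every nonexpansive mapping on an admissible subset of $X$. However, $X$ is not isomorphic to a Hilbert space, because the Banach–Mazur distance $d_n^{1/2-1/p_n}$ from its $n$th summand to Euclidean space is unbounded.

The last example shows that compactness cannot be omitted from Theorem 1 for Banach contractions: their solvability alone does not force condition (i).

**Example 2.** Write $|\cdot|$ for the usual norm of $\ell_2$. For $N\in\{0,1,\dots,\infty\}$, let $X_N$ be $\ell_2$ with the norm whose unit ball is

$$\Big\{x:\ |x|^2+\sum_{i\le N}(|x_i|-0.9)_+^2\le1\Big\},$$

and let $J_N$ be its duality mapping. The defining function is strongly convex with a Lipschitz gradient, so each $X_N$ is uniformly convex and uniformly smooth.

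For finite $N$, the space $X_N$ is Euclidean at infinity, and its norm agrees asymptotically with $|\cdot|$ on weakly null sequences. The space $X_\infty$ fails (P), since all its coordinate planes carry the same non-Euclidean norm. We show that (2) is nevertheless solvable in $X_\infty$ for every $k$-Lipschitz mapping $f$ with $k<1$ on an admissible set $C$.

The norm of $X_\infty$ equals $|x|$ when $\|x\|_\infty\le0.9|x|$. For $u_n\rightharpoonup0$, it follows that

$$\lim_{n,\mathcal U}\lim_{m,\mathcal U}\|u_n-u_m\|_{X_\infty}=\sqrt2\,\lim_{\mathcal U}|u_n|.$$

Applying this to $x_n-x$ and $f(x_n)-y$ shows that $f$ is $1$-reducing in $X_N$ for every finite $N$. By Lemma 10, problem (2) has a solution $z_N$ in $X_N$, and its solution set in $X_0$ is compact. Put $r_N=z_N-f(z_N)$.

**Case 1.** For some $N$, $|r_N(i)|\le0.9|r_N|$ for all $i>N$. Then $J_\infty r_N=J_Nr_N$, and $z_N$ solves (2) in $X_\infty$ by (4).

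**Case 2.** For every $N$, there is $i_N>N$ with $|r_N(i_N)|>0.9|r_N|$. All other entries of $r_N$ are then smaller than $0.9|r_N|$ in modulus, so $J_Nr_N=J_0r_N$. Thus each $z_N$ solves (2) in $X_0$, and a subsequence converges to some $z$. Along it, $r_N$ converges in norm, so $r_N(i_N)\to0$ and hence $r_N\to0$. Therefore $f(z)=z$, and $z$ solves (2).

## 6. Conclusions

The point selected by the algorithms of [6] is a solution of Fan's problem (2). Outside Hilbert spaces, its existence and stability on bounded closed convex sets depend on how the norm behaves along weakly null sequences. Our results add to [6,10,11] in three ways.

(i) Among infinite-dimensional uniformly convex and uniformly smooth spaces, (P) and (L) are necessary and sufficient for the solution set to be nonempty and compact for all Meir–Keeler contractions. They are also necessary and sufficient for Algorithm 2 to approach that set for all data.

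(ii) In $\ell_p$, $1<p<\infty$, the exact existence threshold is $1/\Lambda_p$, endpoint included. No space containing an isomorphic copy of $\ell_p$ has a larger one.

(iii) In $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, the point may fail to exist however small the contraction constant is. So no algorithm can extend the conclusion of [6] to these spaces with the metric projection.

Algorithm 2 is implicit and uses vanishing inertia, and its convergence is measured by the distance to a set. We have not characterized the spaces in which existence alone holds. Example 2 shows that, for Banach contractions, they form a strictly larger class than the one in Theorem 1.
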